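\documentclass[oneside,letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\FFF}{\mathbb F}
\newcommand{\GGG}{\mathbb G}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\TT}{\mathcal T}
\newcommand{\KK}{\mathcal K}
\newcommand{\EN}{\mathcal E}
\newcommand{\Ad}{\mathcal A}
\newcommand{\UU}{\mathfrak U}
\newcommand{\Ael}{\mathrm{AE}}
\newcommand{\pd}{\partial_2}
\newcommand{\eps}{\varepsilon}
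\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\begin{document}

\title[The exact elasticity condition]{The exact asymptotic elasticity condition for optimal consumption in semimartingale markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which time-dependent, possibly random, utilities admit an optimal consumption plan in every arbitrage-free semimartingale market with finite value. The utility and its conjugate are assumed integrable at constant arguments. The markets may have polyhedral cone constraints and a bounded random endowment, and may carry any information that does not anticipate the utility. The necessary and sufficient condition is that the asymptotic elasticity be less than one when computed along the plans whose marginal utility is a supermartingale in the utility's own filtration. For deterministic utilities, these are the plans with nonincreasing marginal utility. The condition is strictly weaker than the uniform one of Karatzas and \v Zitkovi\'c, and it depends on the direction of time. It holds for a utility whose elasticity is one at every date, and fails for a utility whose elasticity is zero at every date. In both examples, reversing time reverses the conclusion.
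\end{abstract}

\maketitle

\section{Introduction}

In the Markovian models that go back to Merton \cite{Mer69}, an optimal investment policy is exhibited by solving an equation. In general incomplete markets it is obtained by convex duality, as in \cite{KLSX91}, and its existence depends on the behavior of the utility function at infinity. For utility from terminal wealth, Kramkov and Schachermayer \cite{KS99} found the exact condition. If
\[
\Ael[U]\triangleq\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1,
\]
then an optimal portfolio exists in every arbitrage-free semimartingale market with finite value. If $\Ael[U]=1$, there is a complete market with finite value in which a sufficiently rich agent has no optimal portfolio. The first of these statements was extended to bounded random endowments in \cite{CSW01}.

When the agent consumes over time, the utility is a field $U(t,\omega,x)$. Karatzas and \v Zitkovi\'c \cite{KZ03} carried the existence theorem over to this setting. They require the elasticity bound to hold uniformly in $(t,\omega)$, and the marginal utilities at different dates to be comparable. Conditions of the same kind are used in \cite{Zit05} and \cite{BP04}. The most flexible version we know, stated in \cite{BK17} for a singular control problem, imposes the bound only above a random threshold of integrable utility. All of these are sufficient conditions, imposed one date at a time. In another direction, \cite{KS03} and Mostovyi \cite{Mos15} show that the duality theory holds in a \emph{given} market precisely when the value functions are finite everywhere. That is a joint condition on the market and the utility. It does not say for which utilities finiteness of the dual value follows from finiteness of the primal one. To our knowledge, the second statement of Kramkov and Schachermayer has had no time-dependent counterpart.

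This paper supplies one. For a utility field $U$ and a clock $\mu$, we define
\[
\Ael_\mu[U]=\limsup\ \frac{\EE\int c_t\,\pd U(t,c_t)\,\mu(dt)}{\EE\int U(t,c_t)\,\mu(dt)}.
\]
The limit is taken as the denominator tends to infinity, along plans $c$ whose marginal utility $\pd U(t,c_t)$ is a bounded supermartingale in the filtration of $U$ (Definition \ref{d:ae}). No market enters this definition. We prove that $\Ael_\mu[U]<1$ is necessary and sufficient for existence in all markets with finite value (Theorem \ref{t:main}). The standing assumptions are that $U$ and its conjugate are integrable at constant arguments, that the constraint cone is polyhedral, that the endowment is bounded, and that the market's filtration does not anticipate $U$.

The new feature is that \emph{a well-behaved utility at a later date can make up for a badly behaved one at an earlier date, but not conversely}. The reason is that state-price densities are nonnegative martingales: a market that makes consumption very cheap today cannot avoid making it cheap tomorrow. For deterministic fields this has the following consequences.
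\begin{itemize}
\item Suppose that a time-independent running utility is bounded above by a reasonably elastic terminal utility. Then no elasticity condition on the running utility is needed. If the terminal utility has elasticity one, no running utility can help (Proposition \ref{p:reg}).
\item Existence can hold in all markets although the elasticity is one at every date (Example \ref{e:one}). It can fail although the elasticity is zero at every date (Example \ref{e:zero}). Reversing time reverses the outcome in both cases.
\item For the Lebesgue clock, a date-by-date bound with an integrable error term is exactly what is needed for existence to survive \emph{every} reordering of time (Proposition \ref{p:order}). This is as far as conditions of the type used in \cite{KZ03} can be taken.
\end{itemize}

The main step in the proof of sufficiency removes the randomness of the market. We show that the conditional lower tail averages of a deflator, given the filtration of the utility, are again supermartingales. These averages are conditional Hardy--Littlewood maximal functions, whose connection with martingales is classical \cite{DG78}; we use them in the variational form of \cite{RU02}. The passage from dual finiteness to existence follows \cite{KS03,Mos15}. For necessity we adapt the mechanism of \cite[Section 5]{KS99}, in which rare scenarios make the value function affine. Here each scenario must reproduce a whole path of marginal utilities, and for this we use an elementary version of the approximation of supermartingales by martingales in \cite{CS16,PR15}.

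Section \ref{s:model} describes the model. Section \ref{s:opt} introduces the elasticity and states the main result, which is proved in Appendix \ref{s:proof}. Section \ref{s:ex} treats deterministic fields. Numbered references to \cite{KZ03} follow its arXiv version.

\section{The model}\label{s:model}

\subsection{Conventions}
Fix a horizon $T>0$. A {\bf stochastic base} is a filtered probability space on $[0,T]$ that satisfies the usual conditions and has a trivial initial $\sigma$-algebra. A {\bf clock} is a Borel probability measure $\mu$ on $(0,T]$; atoms are allowed. For a measurable process $f$ we write
\[
\av{f}\triangleq\EE\int_{(0,T]}f_t\,\mu(dt).
\]
For processes, ``integrable'' and ``a.e.'' refer to $\mu\otimes\PP$. Martingales are taken to be right-continuous with left limits (RCLL). A {\bf supermartingale} is a progressively measurable process that satisfies the supermartingale inequality at deterministic times; we ask for no regularity of its paths.

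\subsection{The financial market}
A {\bf market} on a base with filtration $\FFF=(\FF_t)$ consists of an $\R^d$-valued semimartingale $S$ of discounted prices, a polyhedral cone $\KK\subseteq\R^d$, and a cumulative endowment $\EN$. The process $\EN$ is adapted, nondecreasing, RCLL and bounded, with $\EN_0=0$. A portfolio $H$ is {\bf admissible} if it is predictable, $S$-integrable and $\KK$-valued, and its gains process $\int H\,dS$ is bounded from below by a constant.

Let $\MM$ be the convex set of probability measures $\QQ\sim\PP$ under which all such gains processes are supermartingales. It is part of the definition of a market that $\MM\ne\emptyset$. The density process of $\QQ\in\MM$ is denoted by $Z^\QQ$.

For $x>0$, let $\Ad(x+\EN)$ be the set of progressively measurable $c\ge0$ such that
\[
\int_{(0,T]}c_t\,\mu(dt)\le x+\EN_T+\int_0^TH_t\,dS_t\quad\text{a.s.}
\]
for some admissible $H$. We shall use the budget characterization
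\begin{equation}\label{budget}
c\in\Ad(x+\EN)\iff \av{Z^\QQ c}\le x+\EE_\QQ[\EN_T]\ \text{ for all }\QQ\in\MM;
\end{equation}
see \cite[Proposition 2.12]{KZ03} and its proof.

\begin{rem}
The equivalence (\ref{budget}) rests on the optional decomposition theorem of \cite{FK97}. That theorem needs the set of constrained stochastic integrals to be closed, which is true for polyhedral cones \cite{CS11}. For other closed cones an optimizer may fail to exist for reasons unrelated to elasticity \cite[Example 3.5]{Nut12}. Our proof of existence applies to any convex cone for which (\ref{budget}) holds.
\end{rem}

\subsection{Extensions of the base}
The agent's preferences will be given on a fixed base with filtration $\GGG=(\GG_t)$, while the market is allowed to vary. A base with filtration $\FFF$ is an {\bf extension} of $\GGG$ if it carries a copy of $\GGG$ with $\GG_t\subseteq\FF_t$ and
\begin{equation}\label{imm}
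\EE[\xi\,|\,\FF_t]=\EE[\xi\,|\,\GG_t]\quad\text{for all }t\in[0,T],\ \xi\in L^1(\GG_T).
\end{equation}
Thus the additional information does not help to predict $\GGG$. The setting of \cite{KZ03} is $\FFF=\GGG$. If $\GGG$ is trivial, every base is an extension. The {\bf Brownian extension} is obtained by adjoining to $\GGG$ an independent one-dimensional Brownian motion $W$ on a product space, and augmenting the filtration.

\section{The optimization problem}\label{s:opt}

\subsection{The preference structure}
A {\bf utility function} is a strictly concave, increasing $C^1$ function on $(0,\infty)$ whose derivative tends to $\infty$ at $0$ and to $0$ at $\infty$. Its conjugate is $V(y)=\sup_{x>0}[U(x)-xy]$, and $I=-V'$ is the inverse of $U'$. A function $V$ arises in this way if and only if $-V$ is a utility function. Both $U$ and $V$ are extended to $0$ by their limits.

\begin{defn}\label{d:field}
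A {\bf utility field} on $\GGG$ is a family $U(t,\omega,\cdot)$ of utility functions such that $U(\cdot,\cdot,x)$ is $\GGG$-progressively measurable for each $x$, and
\[
\av{|U(x)|}+\av{|V(y)|}<\infty\quad\text{for all constants }x,y>0.
\]
\end{defn}

Here and below $(t,\omega)$ is often suppressed, so that $U(c)$ stands for the process $U(t,\omega,c_t(\omega))$. The process $I(y)$ is also integrable, since $yI(y)/2\le V(y/2)-V(y)$. The fields of \cite[Definition 3.1]{KZ03} satisfy Definition \ref{d:field}, because they lie between two fixed utility functions.

\begin{defn}\label{d:ae}
Let $\TT$ be the set of $\GGG$-supermartingales $Y$ with $\delta\le Y\le1$ for some constant $\delta>0$. The {\bf asymptotic elasticity of $U$ along $\mu$} is
\[
\Ael_\mu[U]\triangleq\lim_{r\to\infty}\ \sup\left\{\frac{\av{c\,\pd U(c)}}{\av{U(c)}}\ :\ c=I(Y),\ Y\in\TT,\ \av{U(c)}\ge r\right\},
\]
with the convention $\sup\emptyset=0$.
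\end{defn}

The plans $c=I(Y)$ are those that the agent would not wish to postpone by holding cash. Up to bounds and path regularity, $\TT$ is the dual domain of the market without stocks studied in \cite[Section 4.2]{KZ03}. If $U$ is deterministic we take $\GGG$ to be trivial, and $\TT$ then consists of \emph{nonincreasing functions}.

For a single utility function we write $\Ael[U]$ for its elasticity along the point mass at $T$. When $U(\infty)>0$, this is the quantity of Kramkov and Schachermayer.

Three further symbols will be used throughout. For nonnegative processes $Y$, with $Y>0$ in the case of $\kappa$, set
\[
\Phi(t,y)\triangleq\big(V(t,y)-V(t,1)\big)^+,\qquad \rho(Y)\triangleq\av{\Phi(Y)},\qquad \kappa(Y)\triangleq\av{Y I(Y)}.
\]
The function $\Phi(t,\cdot)$ is nonnegative and nonincreasing, and vanishes on $[1,\infty)$. With $b\triangleq\av{V(1)}$, we have for $Y\in\TT$ and $c=I(Y)$
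\begin{equation}\label{split}
\av{c\,\pd U(c)}=\kappa(Y),\qquad \av{U(c)}=\kappa(Y)+\rho(Y)+b.
\end{equation}
In particular $0\le\Ael_\mu[U]\le1$.

\begin{prop}\label{p:forms}
The following are equivalent:
\begin{itemize}
\item[(i)] $\Ael_\mu[U]<1$;
\item[(ii)] $\sup_{Y\in\TT}\kappa(Y)/(1+\rho(Y))<\infty$;
\item[(iii)] $\sup_{Y\in\TT}\rho(Y/2)/(1+\rho(Y))<\infty$.
\end{itemize}
Moreover, if $\Ael_\mu[U]<\gamma<1$ and $q=\gamma/(1-\gamma)$, there is a constant $K>0$ such that
\begin{equation}\label{growth}
\rho(\lambda Y)\le\lambda^{-q}\big(\rho(Y)+K\big)
\end{equation}
for all $\lambda\in(0,1]$ and all nonnegative $\GGG$-supermartingales $Y$.
\end{prop}

\begin{proof}
Let $\Ael_\mu[U]<\gamma<1$. By (\ref{split}), there is an $r$ such that each $Y\in\TT$ satisfies either $\kappa(Y)\le q(\rho(Y)+b)$ or $\kappa(Y)\le r-b$. Hence $\kappa\le q(\rho+K)$ on $\TT$ for some $K>0$. For $Y\in\TT$ and $\lambda\in(0,1]$ we have $\lambda Y\in\TT$, and dominated convergence gives
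\[
-\lambda\frac{d}{d\lambda}\rho(\lambda Y)=\kappa(\lambda Y)\le q\big(\rho(\lambda Y)+K\big).
\]
Integration yields (\ref{growth}) on $\TT$. For a general $Y$, apply this to $(Y+\delta)\wedge1\in\TT$ to get $\rho(\lambda(Y+\delta))\le\lambda^{-q}(\rho(Y)+K)$, and let $\delta\downarrow0$. Thus (i) implies (\ref{growth}) and (iii).

Next, (iii) implies (ii), because $\kappa(Y)\le2\rho(Y/2)$ on $\TT$ by convexity. Finally, if $\kappa\le C(1+\rho)$ on $\TT$, then $(1+C)\kappa\le C(1+\rho+\kappa)$, and (\ref{split}) gives $\Ael_\mu[U]\le C/(1+C)$.
\end{proof}

\begin{rem}
Condition (ii) obviously holds if, for some constant $C$ and some integrable process $h$,
\begin{equation}\label{pointwise}
yI(t,y)\le C\,\Phi(t,y)+h_t\quad\text{for all }y\in(0,1],\text{ a.e.}
\end{equation}
This covers the date-by-date conditions of \cite{KZ03,Zit05,BK17}. Indeed, suppose that $x\pd U(t,x)\le\gamma U(t,x)$ for all $x\ge\xi_t$, where $0<\gamma<1$ and $U(\xi)$ is integrable; in \cite{KZ03}, $\xi$ is a constant. Let $y\le1$ and $q=\gamma/(1-\gamma)$. If $I(y)\ge\xi$, then $yI(y)\le qV(y)=q\Phi(y)+qV(1)$. Otherwise $yI(y)=U(I(y))-V(y)\le U(\xi)-V(1)$. Hence (\ref{pointwise}) holds.
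\end{rem}

\subsection{The main result}
Given a market on an extension of $\GGG$, the agent's value function is
\begin{equation}\label{primal}
\UU(x)\triangleq\sup_{c\in\Ad(x+\EN)}\av{U(c)},\qquad x>0,
\end{equation}
where $\av{U(c)}=-\infty$ if $U^-(c)$ is not integrable. The function $\UU$ is concave and nondecreasing, and $\UU(x)\ge\av{U(x)}>-\infty$. If it is finite at one point, it is therefore finite everywhere, and we say that the market has {\bf finite value}.

\begin{defn}
The pair $(U,\mu)$ is {\bf universally solvable} if, in every market with finite value on every extension of $\GGG$, the supremum in (\ref{primal}) is attained for all $x>0$.
\end{defn}

\begin{thm}\label{t:main}
Let $\mu$ be a clock and $U$ a utility field on $\GGG$. Then $(U,\mu)$ is universally solvable if and only if $\Ael_\mu[U]<1$. More precisely:
\begin{itemize}
\item[(a)] Suppose $\Ael_\mu[U]<\gamma<1$, and consider a market with finite value on an extension of $\GGG$. For each $x>0$, problem (\ref{primal}) has a solution, which is a.e.\ unique. There is a constant $C$ with $\UU(x)\le Cx^\gamma$ for $x\ge1$. There is also a supermartingale $Y$, an a.e.\ limit of density processes of measures in $\MM$, such that $V(yY)$ is integrable for every $y>0$.
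\item[(b)] Suppose $\Ael_\mu[U]=1$. Then the Brownian extension carries a market with finite value, two stocks, no constraints and no endowment, with the following property. For some $x^*>0$, the function $\UU$ is affine on $[x^*,\infty)$, and (\ref{primal}) has no solution for any $x>x^*$. If $\GGG$ is trivial ($k=0$) or is generated by a $k$-dimensional Brownian motion, one can instead use a complete It\^o-process market with $k+1$ stocks and unit volatility.
\end{itemize}
\end{thm}

\begin{rem}
The last assertion of (a) gives finiteness of the dual value function. For locally bounded $S$ and optional $U$, without constraints or endowment, it makes the full duality theorem \cite[Theorem 2.3]{Mos15} applicable. With a random endowment we make no claim about the differentiability of $\UU$, which is known to fail in general \cite{LSZ20}. We also do not claim that the drifts in (b) are bounded.
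\end{rem}

\section{Examples}\label{s:ex}

In this section all fields are deterministic and $\GGG$ is trivial. Thus $\TT$ consists of nonincreasing functions, and universal solvability refers to all markets on all stochastic bases. When it fails, it fails in a complete It\^o-process market with one stock.

\subsection{Finitely many regimes}
Let $J_1,\dots,J_m$ be consecutive intervals, possibly single points, that partition $(0,T]$ and have positive $\mu$-measure. Suppose $U(t,\cdot)=U_k$ for $t\in J_k$, and let
\[
\bar U_k(x)\triangleq\sup\{U_k(x_k)+\dots+U_m(x_m)\ :\ x_k+\dots+x_m=x\}
\]
be the utility of wealth shared among the remaining regimes. This is a utility function, with conjugate $V_k+\dots+V_m$.

\begin{prop}\label{p:reg}
The pair $(U,\mu)$ is universally solvable if and only if $\Ael[\bar U_k]<1$ for $k=1,\dots,m$.
\end{prop}

\begin{proof}
Put $\bar\Phi_k=\Phi_k+\dots+\Phi_m$. By Proposition \ref{p:forms}, $\Ael[\bar U_k]<1$ means that
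\begin{equation}\label{tail}
\bar\Phi_k(y/2)\le C\big(1+\bar\Phi_k(y)\big),\qquad 0<y\le1,
\end{equation}
for some $C$. If condition (iii) of that proposition holds for $(U,\mu)$, we obtain (\ref{tail}) by taking $Y=1$ before $J_k$ and $Y=y$ on $J_k\cup\dots\cup J_m$.

Conversely, assume (\ref{tail}) for all $k$, and let $Y\in\TT$ and $t\in J_k$. For $j>k$, monotonicity gives $\Phi_j(Y_t)\le\rho(Y)/\mu(J_j)$. Therefore
\[
\Phi_k(Y_t/2)\le C\Big(1+\Phi_k(Y_t)+\rho(Y)\sum_{j>k}\frac1{\mu(J_j)}\Big).
\]
Integrating in $t$ gives (iii), and Theorem \ref{t:main} completes the proof.
\end{proof}

Take $J_1=(0,T)$ and $J_2=\{T\}$, so that $U_1$ is a running utility and $U_2$ a utility of terminal wealth, as in \cite[Examples 3.3 and 3.11]{KZ03}. The condition $\Ael[U_2]<1$ is always necessary. If $U_1\le U_2+\text{const}$, then $\Phi_2\le\bar\Phi_1\le2\Phi_2+\text{const}$, and the condition is also sufficient, whatever the elasticity of $U_1$.

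\subsection{Two utilities that depend on the direction of time}
Let $T=1$, let $\mu$ be Lebesgue measure, and put
\[
J_k=(1-2^{1-k},\,1-2^{-k}],\quad k\ge1,\qquad\quad f(y)=\big((1-y)^+\big)^2.
\]
The interval $J_k$ has length $2^{-k}$. The {\bf time reversal} of $U$ is $\check U(t,\cdot)=U(1-t,\cdot)$. Values at $t=0$ and $t=1$ play no role; we copy them from $J_1$.

\begin{exam}[Elasticity one at every date]\label{e:one}
For $i=0,1$, let $N_i$ be the set of integers $n\ge0$ such that $\lfloor\sqrt n\rfloor$ has the parity of $i$. Let $U^i$ be the utility function with conjugate
\[
V^i(y)=-\log y+\sum_{n\in N_i}2^nf(2^ny).
\]
Since $V^i(1)=0$, we have $\Phi^i=V^i$ on $(0,1]$. If $j\ge2$ has the parity of $i$ and $y=2^{-j^2}$, then
\[
V^i(y)\le j^2+2^{(j-1)^2},\qquad V^i(y/2)\ge2^{j^2-2}.
\]
Hence $\Ael[U^0]=\Ael[U^1]=1$. On the other hand, for $0<y\le1$,
\begin{equation}\label{twosided}
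V^i(y)\le\frac3y,\qquad V^0(y)+V^1(y)\ge\frac1{16}\Big(\frac1y-2\Big).
\end{equation}
For the second bound, when $y\le1/2$, keep only the term with $1/4<2^ny\le1/2$.

Let $U(t,\cdot)=U^{k\bmod2}$ for $t\in J_k$. We claim that \emph{$(U,\mu)$ is universally solvable}. Take $Y\in\TT$, and let $y_k$ be its value at the right endpoint of $J_k$. Both utilities occur in $J_{k+1}\cup J_{k+2}$, where $Y\le y_k$. So (\ref{twosided}) gives
\[
\int_{J_k}\Phi(t,Y_t/2)\,dt\le\frac{6\cdot2^{-k}}{y_k},\qquad
\frac{2^{-k}}{y_k}\le2^{1-k}+64\int_{J_{k+1}\cup J_{k+2}}\Phi(t,Y_t)\,dt.
\]
Summing over $k$, we get $\rho(Y/2)\le12+768\,\rho(Y)$, which proves the claim.

The time reversal is not universally solvable: condition (iii) fails for the functions equal to $1$ before time $1/2$ and constant afterwards. By Proposition \ref{p:reg}, universal solvability also fails for the restriction of $U$ to any shorter horizon, with the normalized Lebesgue clock.
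\end{exam}

Proposition \ref{p:reg} may suggest that it is always enough to test functions $Y$ with a single step. The next example shows that no fixed number of steps will do. A similar gap between rectangles and general monotone sets is known for weighted inequalities in several variables \cite{BPS00}.

\begin{exam}[Elasticity zero at every date]\label{e:zero}
Let $U$ be the field with conjugate
\[
V(t,y)=-\log y+2^kf(2^ky),\qquad t\in J_k.
\]
For fixed $y$, the second term vanishes for all but finitely many $k$. Also $1+\log x\le U(t,x)\le x$, so Definition \ref{d:field} is satisfied. With $g(u)=u(1-u)^+$ we have $yI(t,y)=1+2^{k+1}g(2^ky)$ on $J_k$. This is bounded in $y$, so $\Ael[U(t,\cdot)]=0$ for every $t$. Moreover,
\[
\kappa(Y)=1+2\sum_{k\ge1}2^k\int_{J_k}g(2^kY_t)\,dt.
\]
Since $\sum_kg(2^ky)\le2$ for every $y>0$, we have $\kappa(Y)\le1+4m$ whenever $Y$ takes at most $m$ values. For each $m$, the elasticity computed along such functions is therefore zero.

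Nevertheless, \emph{$(U,\mu)$ is not universally solvable}. For $n\ge4$, put $\eps=n^{-1/2}$ and $Y_t=(1-\eps)2^{-(k\wedge n)}$ for $t\in J_k$. Then
\[
\rho(Y)\le\sum_{k\ge1}2^{-k}(k+1)\log2+n\eps^2\le4,\qquad \kappa(Y)\ge2n\eps(1-\eps)\ge\sqrt n,
\]
and so $\Ael_\mu[U]=1$.

To compute the elasticity of $\check U$, we test $U$ with nondecreasing functions $Y$ bounded away from zero. Let $l$ be the largest $k$ such that $2^kY_t<1$ somewhere on $J_k$; if there is none, $\kappa(Y)=1$. Then $g(2^kY_t)\le2^{k-l}$ on $J_k$ for $k\le l$, and the terms with $k>l$ vanish. Hence $\kappa(Y)\le5$. We conclude that $\Ael_\mu[\check U]=0$, and the time reversal is universally solvable.
\end{exam}

\subsection{The limit of date-by-date conditions}
Let $\mu$ again be Lebesgue measure on $(0,1]$. A {\bf reordering} of $U$ is a field $U(\pi(t),\cdot)$, where $\pi$ is a measure-preserving Borel map of $(0,1]$ that is a bijection outside null sets.

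\begin{prop}\label{p:order}
Every reordering of a deterministic field $U$ is universally solvable for the Lebesgue clock if and only if (\ref{pointwise}) holds.
\end{prop}

\begin{proof}
Condition (\ref{pointwise}) is preserved by reorderings and implies $\Ael_\mu[U]<1$. For the converse we adapt the classical argument for the $\Delta_2$-condition in Musielak--Orlicz spaces \cite{Mus83}. If (\ref{pointwise}) fails, then for every $n\ge1$ the positive function
\[
h_n(t)=\sup\{yI(t,y)-2^n\Phi(t,y)\ :\ y\in(0,1]\text{ rational}\}
\]
has infinite integral. It therefore has infinite integral over some set of arbitrarily small measure. Approximate the supremum by maxima over finite sets containing $1$, and then shrink the set. This gives a simple function $y_n$ with values in $(0,1]$, and a set $E_n'$ of arbitrarily small measure, such that
\[
y_nI(y_n)\ge2^n\Phi(y_n)\ \text{ on }E_n',\qquad \int_{E_n'}y_nI(y_n)\,dt=2.
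\]
Choose these sets successively, so small that $\int_{E_n'}y_jI(y_j)\,dt\le2^{-n}$ for all $j<n$. The sets $E_n=E_n'\setminus\bigcup_{k>n}E_k'$ are disjoint, and $\int_{E_n}y_nI(y_n)\,dt\ge1$. Let $y=y_n$ on $E_n$, and $y=1$ elsewhere. Then $\rho(y)\le2$ and $\kappa(y)=\infty$.

The function $y$ takes countably many values. Matching its level sets with those of its nonincreasing rearrangement $y^*$, we get a reordering $\pi$ with $y\circ\pi=y^*$ a.e. For the reordered field, the functions $y^*\vee\delta\in\TT$ satisfy $\rho\le2$, while $\kappa\to\infty$ as $\delta\downarrow0$ by Fatou's lemma. By Proposition \ref{p:forms} and Theorem \ref{t:main}, that field is not universally solvable.
\end{proof}

\appendix
\section{Proof of the main theorem}\label{s:proof}

We use the following form of Koml\'os's lemma \cite[Lemma A1.1]{DS94}. If nonnegative functions $f_n$ are bounded in $L^1$ of a finite measure, then some convex combinations of $f_n,f_{n+1},\dots$ converge a.e.\ to a finite limit.

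\subsection{Removing the randomness of the market}

\begin{lem}\label{l:tail}
Let $\FFF$ be an extension of $\GGG$, and let $Y$ be a nonnegative $\FFF$-supermartingale. There is a jointly measurable family $(Y^u)_{0<u<1}$ of nonnegative $\GGG$-supermartingales such that, for all $\lambda>0$,
\begin{equation}\label{compare}
\rho(\lambda Y)\le\int_0^1\rho(\lambda Y^u)\,du,\qquad \int_0^1\rho(2Y^u)\,du\le2\rho(Y).
\end{equation}
\end{lem}

\begin{proof}
For rational $a\ge0$, let $\pi^a$ be the $\GGG$-optional projection of $(a-Y)^+$, with $\pi^0=0$. Define
\[
Y^u_t\triangleq\sup_a\big(a-\pi_t^a/u\big)
\]
where the supremum is finite, and $Y_t^u\triangleq0$ elsewhere. These processes are nonnegative, $\GGG$-optional and jointly measurable.

Fix $t$, and let $\chi_t(\cdot)$ be the quantile function of a regular conditional distribution of $Y_t$ given $\GG_t$. For every real $a$,
\begin{equation}\label{ru}
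a-\frac1u\int_0^1\big(a-\chi_t(v)\big)^+dv\ \le\ a-\frac1u\int_0^u\big(a-\chi_t(v)\big)\,dv\ =\ \frac1u\int_0^u\chi_t(v)\,dv,
\end{equation}
with equality at $a=\chi_t(u)$. The left side is continuous in $a$, and equals $a-\pi^a_t/u$ a.s.\ for rational $a\ge0$. So, almost surely and for all $u$,
\begin{equation}\label{sandwich}
Y_t^u=\frac1u\int_0^u\chi_t(v)\,dv,\qquad\text{and hence}\qquad \tfrac12\chi_t(u/2)\le Y_t^u\le\chi_t(u).
\end{equation}
The function $\Phi(t,\cdot)$ is $\GG_t$-measurable, so
\[
\EE[\Phi(t,\lambda Y_t)\,|\,\GG_t]=\int_0^1\Phi(t,\lambda\chi_t(v))\,dv.
\]
It is also nonnegative and nonincreasing. Both inequalities in (\ref{compare}) now follow from (\ref{sandwich}) and Fubini's theorem.

It remains to prove the supermartingale property. Let $s<t$ and $\alpha=\chi_t(u)$. This variable is $\GG_t$-measurable, and it is integrable because $(1-u)\alpha\le\EE[Y_t|\GG_t]$. By (\ref{imm}), $\bar\alpha\triangleq\EE[\alpha|\FF_s]$ is $\GG_s$-measurable. Jensen's inequality gives
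\[
\EE[(\alpha-Y_t)^+\,|\,\FF_s]\ge\big(\bar\alpha-\EE[Y_t|\FF_s]\big)^+\ge(\bar\alpha-Y_s)^+.
\]
Using the case of equality in (\ref{ru}) at time $t$, and the inequality (\ref{ru}) at time $s$, we obtain
\[
\EE[Y_t^u|\GG_s]=\EE\Big[\alpha-\frac{(\alpha-Y_t)^+}u\,\Big|\,\GG_s\Big]
\le\bar\alpha-\frac1u\,\EE[(\bar\alpha-Y_s)^+|\GG_s]\le Y_s^u.\qedhere
\]
\end{proof}

\subsection{A finite point of the dual problem}
The next lemma uses no elasticity assumption. It is the usual minimax argument, as in \cite{KS99,KZ03}, arranged so as to need only Definition \ref{d:field}.

\begin{lem}\label{l:dual}
In a market with finite value there are $y>0$ and a supermartingale $Y\ge0$, an a.e.\ limit of density processes of measures in $\MM$, such that $\rho(yY)<\infty$ and
\begin{equation}\label{budgetY}
\av{Yc}\le x+\|\EN_T\|_\infty\quad\text{for all }x>0,\ c\in\Ad(x+\EN).
\end{equation}
\end{lem}

\begin{proof}
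By concavity there are $C$ and $y>0$ with $\UU(x)\le C+yx$ for all $x>0$. Let $\mathcal C_n$ be the set of progressively measurable processes with values in $[1,n]$. For $c\in\mathcal C_n$, put $x_c=\sup_{\QQ\in\MM}\av{Z^\QQ c}$. Then $c\in\Ad(x_c+\EN)$ by (\ref{budget}), and therefore
\[
\inf_{\QQ\in\MM}\av{U(c)-yZ^\QQ c}\le\UU(x_c)-yx_c\le C.
\]
The set $\mathcal C_n$ is convex and weakly compact in $L^2(\mu\otimes\PP)$. The functional $\av{U(c)-yZ^\QQ c}$ is affine in $\QQ$. It is concave and norm-continuous in $c\in\mathcal C_n$, hence weakly upper semicontinuous. Under these conditions, the minimax theorem \cite[Theorem 2]{Fan53} allows us to exchange $\sup_c$ and $\inf_\QQ$. Maximizing pointwise, we find density processes $Z^n$ with
\[
\av{V_n(yZ^n)}\le C+1,\qquad V_n(z)\triangleq\max_{1\le x\le n}[U(x)-xz].
\]
The functions $V_n$ are convex, increase with $n$, and satisfy $V_n(z)+z\ge U(1)$.

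Choose convex combinations $\tilde Z^n$ of $Z^n,Z^{n+1},\dots$ that converge a.e.; these are again density processes of measures in $\MM$. Let $Y=\liminf_n\tilde Z^n$ where this is finite, and $Y=0$ elsewhere. By Fatou's lemma, $Y$ is a supermartingale and satisfies (\ref{budgetY}). For $m\le n$ we have $\av{V_m(y\tilde Z^n)+y\tilde Z^n}\le C+1+y$. Let $n\to\infty$ and use Fatou's lemma, then let $m\to\infty$ and use monotone convergence. With $V_\infty=\sup_mV_m$, we get
\[
\av{V_\infty(yY)+yY}\le C+1+y.
\]
Finally $V(z)\le V_\infty(z)+z$, because $U(x)-xz\le U(1)$ for $x\le1$. Hence $V^+(yY)$ is integrable, and $\rho(yY)<\infty$.
\end{proof}

\subsection{From test processes to state-price densities}
In this subsection $\FFF$ is the Brownian extension. For $0<r<T$, put
\[
\HH_r\triangleq\GG_T\vee\sigma(W_t-W_r:r\le t\le T),
\]
augmented by the null sets. This $\sigma$-algebra is independent of $(W_t)_{t\le r}$. We call an $\FFF$-martingale $Z$ {\bf delayed}, with delay $r$, if it is bounded and bounded away from zero, equals $1$ on $[0,r]$, and each $Z_t$ is $\HH_r$-measurable.

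\begin{lem}\label{l:lift}
If $Y\in\TT$ and $Y\ge\delta>0$, then $Y$ is the a.e.\ limit of a sequence of delayed martingales, all bounded from below by $\delta$.
\end{lem}

\begin{proof}
Take a partition $0<t_1<\dots<t_k=T$ with $k\ge2$. Put $\eta_1=1$, and $\eta_j=Y_{t_j}$ for $j\ge2$. For $1\le j<k$, let
\[
M^j_t=\EE[\eta_{j+1}|\GG_t]\ge\delta,\qquad \Delta_j=\eta_j-M^j_{t_j}\in[0,1].
\]
For small $h>0$, choose events $D_j\in\sigma(W_{t_j+h}-W_{t_j})$ of probability $h$, and put $N^j_t=\PP(D_j|\FF_t)/h$. Then
\[
Z_t\triangleq1+\sum_{j<k}\big(M^j_{(t\vee t_j)\wedge t_{j+1}}-M^j_{t_j}\big)+\sum_{j<k}\Delta_j\,(N^j_t-1)
\]
is a bounded martingale, equal to $1$ on $[0,t_1]$. The sums telescope, and give
\[
Z_t=M_t^i+\sum_{j\le i}\Delta_jN_t^j\ge\delta,\qquad t_i<t\le t_{i+1}.
\]
So $Z$ is delayed, with delay $t_1$. For $t\ge t_j+h$ we have $\PP(N^j_t\ne0)=h$. As $h\downarrow0$, therefore, $Z$ converges to $M^i$ in measure on $(t_i,t_{i+1}]\times\Omega$.

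On this interval $M^i_t\le Y_t$ a.s., so $\EE|Y_t-M^i_t|=\EE Y_t-\EE Y_{t_{i+1}}$. Now refine the partitions so that they exhaust a countable dense subset of $(0,T]$ containing the discontinuities of the monotone function $t\mapsto\EE Y_t$. The last expression then tends to zero for each $t\in(0,T]$, and $\mu((0,t_1])\to0$. A diagonal choice gives convergence in measure, and a subsequence converges a.e.
\end{proof}

\begin{lem}\label{l:block}
Suppose $\Ael_\mu[U]=1$, and let $0<\eps\le1/2$ and $R>0$. There is a delayed martingale $Z$, with some delay $r$, such that the process
\[
z\triangleq\big(I((1-\eps)Z)-1\big)^+\,\ind{(r,T]}
\]
satisfies
\begin{align}
R\,\big(1+\rho(Z)+\kappa(Z)\big)&\le\av{Zz}<\infty,\label{large}\\
U(1+\theta z)-U(1)&\ge(1-\eps)\,\theta Zz\quad\text{for all }\theta\in[0,1].\label{efficient}
\end{align}
\end{lem}

\begin{proof}
For any delayed $Z$, (\ref{efficient}) holds because $\pd U\ge(1-\eps)Z$ on $[1,1+z]$ wherever $z>0$. Also $\av{Zz}<\infty$, because $Z$ is bounded and bounded away from zero.

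Take $Y'\in\TT$, and put $Y=((1+\eps)Y')\wedge1\in\TT$. Then $(1-\eps)Y\le Y'\le Y$. On $\{Y<1\}$, convexity gives $\eps Y'I(Y)\le V(Y')-V(Y)\le\Phi(Y')$. Consequently
\[
\rho(Y)\le\rho(Y'),\qquad \kappa(Y)\le\kappa(1)+\frac2\eps\rho(Y'),\qquad \av{YI((1-\eps)Y)}\ge\kappa(Y').
\]
Let $Z^m\ge\delta$ approximate $Y$ as in Lemma \ref{l:lift}, and let $z^m$ be the associated processes. Dominated convergence gives $\rho(Z^m)\to\rho(Y)$. For $\zeta\ge\delta$ we have
\[
\zeta I(\zeta)=U(I(\zeta))-V(\zeta)\le U(I(\delta))-U(1)+\zeta,
\]
and $U(I(\delta))=V(\delta)+\delta I(\delta)$ is integrable. Apply Fatou's lemma to the difference of the two sides at $\zeta=Z^m$. Since $\av{Z^m}=1$, we obtain
\[
\limsup_m\kappa(Z^m)\le\kappa(Y)+1.
\]
Finally, $Z^m=1$ up to its delay, so $\av{Z^mz^m}\ge\av{Z^mI((1-\eps)Z^m)}-1-\av{I(1/2)}$. Another application of Fatou's lemma gives
\[
\liminf_m\av{Z^mz^m}\ge\kappa(Y')-1-\av{I(1/2)}.
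\]
By Proposition \ref{p:forms}, we may choose $Y'$ with $\kappa(Y')/(1+\rho(Y'))$ as large as we wish. Then (\ref{large}) holds for $Z=Z^m$ with $m$ large.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(a)}
Let $q=\gamma/(1-\gamma)$, and let $y,Y$ be as in Lemma \ref{l:dual}. Apply Lemma \ref{l:tail} to $yY$, and then apply (\ref{growth}) to $2(yY)^u$ with $\lambda/2$ in place of $\lambda$. For $0<\lambda\le1$ this gives
\[
\rho(\lambda yY)\le\int_0^1\rho\big(\lambda(yY)^u\big)\,du\le(2/\lambda)^q\big(2\rho(yY)+K\big).
\]
Hence $\av{V^+(\lambda yY)}\le C_1\lambda^{-q}$ for some constant $C_1$. As $V$ is decreasing and $V(z)\ge U(1)-z$, the last assertion of (a) follows.

For $c\in\Ad(x+\EN)$, we have $U^+(c)\le V^+(\lambda yY)+\lambda yYc$. By (\ref{budgetY}), for each measurable $A\subseteq[0,T]\times\Omega$,
\begin{equation}\label{ui}
\av{\ind AU^+(c)}\le\av{\ind AV^+(\lambda yY)}+\lambda y\big(x+\|\EN_T\|_\infty\big).
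\end{equation}
Taking for $A$ the whole space and $\lambda=x^{\gamma-1}$, we get $\UU(x)\le Cx^\gamma$ for $x\ge1$. Taking first $\lambda$ small and then $A$ of small measure, we see that the family $\{U^+(c):c\in\Ad(x+\EN)\}$ is uniformly integrable.

By (\ref{budget}), a maximizing sequence for (\ref{primal}) is bounded in $L^1$ of a finite measure equivalent to $\mu\otimes\PP$. Some convex combinations of it therefore converge a.e.\ to a process $\hat c$, and by concavity they still form a maximizing sequence. Fatou's lemma and (\ref{budget}) show that $\hat c\in\Ad(x+\EN)$. Uniform integrability of the positive parts, and Fatou's lemma for the negative parts, give $\av{U(\hat c)}\ge\UU(x)$. Uniqueness follows from strict concavity. \qed

\subsection{Proof of Theorem \ref{t:main}(b)}
We work on the Brownian extension. For $n\ge1$, let $Z^n,r_n,z^n$ be given by Lemma \ref{l:block} with $\eps_n=1/(n+1)$ and $R=4^n$. Put
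\[
p_n=\frac{2^{-n}}{1+\rho(Z^n)+\kappa(Z^n)},\qquad w_n=\tfrac12\av{Z^nz^n},\qquad x_n=p_nw_n\ge2^{n-1}.
\]

\smallskip\noindent\emph{Step 1: the scenarios.}
The martingale
\[
G^n_s\triangleq\EE\Big[\int Z^n_tz^n_t\,\mu(dt)\,\Big|\,\FF_s\Big]
\]
is right-continuous and starts from $2w_n$. For $s\le r_n$ the variable $G_s^n$ is $\GG_s$-measurable, because the integral is $\HH_{r_n}$-measurable. Choose a strictly decreasing sequence $s_n\to0$ with $0<s_n\le r_n$ and $\PP(G^n_{s_n}\ge w_n)\ge1-\eps_n$. Put
\[
\theta_n\triangleq\frac{w_n}{G^n_{s_n}}\,\ind{\{G^n_{s_n}\ge w_n\}}\in[0,1].
\]
Choose events $B_n\in\sigma(W_{s_n}-W_{s_{n+1}})$ with $\PP(B_n)=p_n$, and let
\[
\Lambda_n\triangleq\bigcap_{k>n}B_k^c\in\FF_{s_{n+1}},\qquad A_n\triangleq\Lambda_n\cap B_n\in\FF_{s_n}.
\]
The events $A_n$ are disjoint, and $A_n$ is independent of $\HH_{r_n}$. Moreover $\PP(A_n)=p_n\PP(\Lambda_n)$ and $\PP(\Lambda_n)\ge1-2^{-n}$.

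\smallskip\noindent\emph{Step 2: the pricing measure.}
Define
\[
Z\triangleq1+\sum_{n\ge1}\ind{A_n}(Z^n-1).
\]
The $n$-th term is a martingale, since $Z^n=1$ on $[0,s_n]$, and its $L^1$-norm is at most $2p_n$. Each path of $Z$ is either constant or a path of some $Z^n$. Thus $Z$ is a strictly positive RCLL martingale, and it is the density process of a probability measure $\QQ\sim\PP$. By independence and the choice of $p_n$,
\[
\rho(Z)\le1,\qquad x^*\triangleq\kappa(Z)\le\kappa(1)+1.
\]
In particular, $V(Z)$ is integrable. Note also that $Z=1$ on $[0,s_n]\times\Lambda_n$.

\smallskip\noindent\emph{Step 3: the plans.}
Let
\[
c^*\triangleq I(Z),\qquad c^n\triangleq1+\ind{A_n}\theta_nz^n,\qquad \xi_n\triangleq\ind{A_n}\theta_n\int z^n_t\,\mu(dt).
\]
The plan $c^n$ is progressively measurable, because $z^n$ vanishes on $[0,s_n]$. From (\ref{efficient}) and independence,
\begin{equation}\label{gain}
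\av{U(c^n)}-\av{U(1)}\ge(1-\eps_n)\,\EE\big[\ind{A_n}\theta_nG^n_{s_n}\big]\ge(1-\eps_n)^2(1-2^{-n})\,x_n.
\end{equation}
Bayes' rule gives
\[
\EE_\QQ[\xi_n|\FF_{s_n}]=\ind{A_n}\theta_nG^n_{s_n}\le w_n\ind{A_n},\qquad \QQ(A_n|\FF_{s_{n+1}})=p_n\ind{\Lambda_n}.
\]
Hence
\begin{equation}\label{price}
\EE_\QQ[\xi_n|\FF_{s_{n+1}}]\le x_n.
\end{equation}

\smallskip\noindent\emph{Step 4: the stocks.}
Consider the $\QQ$-martingales
\[
L^n_t\triangleq\EE_\QQ[\xi_n|\FF_{t\vee s_{n+1}}]-\EE_\QQ[\xi_n|\FF_{s_{n+1}}].
\]
By (\ref{price}), $L^n\ge-x_n$, $L^n_T\ge\xi_n-x_n$ and $\EE_\QQ|L^n_T|\le2x_n$. The process $L^n$ vanishes off $\Lambda_n$, and off $A_n$ it is constant after $s_n$. So $L^n=\int\ind{\Pi_n}\,dL^n$ for the predictable set
\[
\Pi_n\triangleq\big((s_{n+1},s_n]\times\Lambda_n\big)\cup\big((s_n,T]\times A_n\big).
\]
These sets are disjoint. Indeed, let $k>n$. After time $s_{n+1}$ the set $\Pi_k$ lies over $A_k$, whereas $\Pi_n$ lies over $\Lambda_n$, which is disjoint from $A_k$. Define
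\[
S^1_t\triangleq\EE_\QQ\Big[\int c^*_u\,\mu(du)\,\Big|\,\FF_t\Big],\qquad S^2_t\triangleq2+\sum_{n\ge1}\frac{2^{-n}}{x_n}L^n_t,
\]
and take $\KK=\R^2$ and $\EN=0$. The series converges in $L^1(\QQ)$, and both prices are positive $\QQ$-martingales. Stochastic integrals against them that are bounded from below are $\QQ$-supermartingales \cite{AS94}. So $\QQ\in\MM$, and we have a market.

Holding one share of $S^1$ finances $c^*$ from the capital $S^1_0=x^*$. Holding $2^nx_n\ind{\Pi_n}$ shares of $S^2$ produces the gains $L^n$, and so finances $c^n$ from the capital $1+x_n$. We have shown that
\begin{equation}\label{three}
\QQ\in\MM,\qquad c^*\in\Ad(x^*),\qquad c^n\in\Ad(1+x_n)\ \text{ for all }n.
\end{equation}

If $\GGG$ is trivial or Brownian, then $\FFF$ is generated by a $(k+1)$-dimensional Brownian motion $\bar W$, and $dZ_t=-Z_t\vartheta_t'\,d\bar W_t$ for some $\vartheta$ with $\int_0^T|\vartheta_t|^2dt<\infty$ a.s. In this case we may use instead the market
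\[
dS^i_t=S^i_t\,(\vartheta^i_t\,dt+d\bar W^i_t),\qquad S_0^i=1,\qquad i=1,\dots,k+1,
\]
without constraints or endowment. It is complete, with $\MM=\{\QQ\}$; see \cite[Chapter 1]{KSh98}. Then (\ref{three}) follows from (\ref{budget}) and (\ref{price}).

\smallskip\noindent\emph{Step 5: non-existence.}
In either market, every $c\in\Ad(x)$ satisfies
\begin{equation}\label{weak}
\av{U(c)}\le\av{V(Z)}+\av{Zc}\le\av{V(Z)}+x.
\end{equation}
So the market has finite value. Equality holds throughout for $c=c^*$ and $x=x^*$, so the concave function $x\mapsto\UU(x)-x$ attains its maximum at $x^*$. If it took a smaller value at some $x>x^*$, we would have $\limsup_{x\to\infty}\UU(x)/x<1$. But $x_n\to\infty$, and (\ref{gain}) and (\ref{three}) give
\[
\liminf_n\frac{\UU(1+x_n)}{1+x_n}\ge1.
\]
Therefore $\UU(x)=\av{V(Z)}+x$ for all $x\ge x^*$.

An optimal plan $c$ for some $x>x^*$ would turn both inequalities in (\ref{weak}) into equalities. The first forces $c=I(Z)$ a.e., and the second then reads $x=\av{ZI(Z)}=x^*$. This contradiction proves (b), and with it the theorem. \qed

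\begin{thebibliography}{KLSX91}

\bibitem[AS94]{AS94} J.-P. Ansel and C. Stricker, \emph{Couverture des actifs contingents et prix maximum}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{30} (1994), 303--315.

\bibitem[BK17]{BK17} P. Bank and H. Kauppila, \emph{Convex duality for stochastic singular control problems}, Ann. Appl. Probab. \textbf{27} (2017), 485--516.

\bibitem[BPS00]{BPS00} S. Barza, L.-E. Persson and J. Soria, \emph{Sharp weighted multidimensional integral inequalities for monotone functions}, Math. Nachr. \textbf{210} (2000), 43--58.

\bibitem[BP04]{BP04} B. Bouchard and H. Pham, \emph{Wealth-path dependent utility maximization in incomplete markets}, Finance Stoch. \textbf{8} (2004), 579--603.

\bibitem[CSW01]{CSW01} J. Cvitani\'c, W. Schachermayer and H. Wang, \emph{Utility maximization in incomplete markets with random endowment}, Finance Stoch. \textbf{5} (2001), 259--272; erratum, ibid. \textbf{21} (2017).

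\bibitem[CS16]{CS16} C. Czichowsky and W. Schachermayer, \emph{Strong supermartingales and limits of nonnegative martingales}, Ann. Probab. \textbf{44} (2016), 171--205.

\bibitem[CS11]{CS11} C. Czichowsky and M. Schweizer, \emph{Closedness in the semimartingale topology for spaces of stochastic integrals with constrained integrands}, S\'eminaire de Probabilit\'es XLIII, Lecture Notes in Math. 2006, Springer, 2011, 413--436.

\bibitem[DS94]{DS94} F. Delbaen and W. Schachermayer, \emph{A general version of the fundamental theorem of asset pricing}, Math. Ann. \textbf{300} (1994), 463--520.

\bibitem[DG78]{DG78} L. E. Dubins and D. Gilat, \emph{On the distribution of maxima of martingales}, Proc. Amer. Math. Soc. \textbf{68} (1978), 337--338.

\bibitem[Fan53]{Fan53} K. Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A. \textbf{39} (1953), 42--47.

\bibitem[FK97]{FK97} H. F\"ollmer and D. Kramkov, \emph{Optional decompositions under constraints}, Probab. Theory Related Fields \textbf{109} (1997), 1--25.

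\bibitem[KLSX91]{KLSX91} I. Karatzas, J. P. Lehoczky, S. E. Shreve and G.-L. Xu, \emph{Martingale and duality methods for utility maximization in an incomplete market}, SIAM J. Control Optim. \textbf{29} (1991), 702--730.

\bibitem[KSh98]{KSh98} I. Karatzas and S. E. Shreve, \emph{Methods of Mathematical Finance}, Springer, 1998.

\bibitem[K\v Z03]{KZ03} I. Karatzas and G. \v Zitkovi\'c, \emph{Optimal consumption from investment and random endowment in incomplete semimartingale markets}, Ann. Probab. \textbf{31} (2003), 1821--1858; arXiv:0706.0051.

\bibitem[KS99]{KS99} D. Kramkov and W. Schachermayer, \emph{The asymptotic elasticity of utility functions and optimal investment in incomplete markets}, Ann. Appl. Probab. \textbf{9} (1999), 904--950.

\bibitem[KS03]{KS03} D. Kramkov and W. Schachermayer, \emph{Necessary and sufficient conditions in the problem of optimal investment in incomplete markets}, Ann. Appl. Probab. \textbf{13} (2003), 1504--1516.

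\bibitem[LS\v Z20]{LSZ20} K. Larsen, H. M. Soner and G. \v Zitkovi\'c, \emph{Conditional Davis pricing}, Finance Stoch. \textbf{24} (2020), 565--599.

\bibitem[Mer69]{Mer69} R. C. Merton, \emph{Lifetime portfolio selection under uncertainty: the continuous-time case}, Rev. Econom. Statist. \textbf{51} (1969), 247--257.

\bibitem[Mos15]{Mos15} O. Mostovyi, \emph{Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption}, Finance Stoch. \textbf{19} (2015), 135--159; arXiv:1107.5852.

\bibitem[Mus83]{Mus83} J. Musielak, \emph{Orlicz Spaces and Modular Spaces}, Lecture Notes in Math. 1034, Springer, 1983.

\bibitem[Nut12]{Nut12} M. Nutz, \emph{Power utility maximization in constrained exponential L\'evy models}, Math. Finance \textbf{22} (2012), 690--709; arXiv:0912.1885.

\bibitem[PR15]{PR15} N. Perkowski and J. Ruf, \emph{Supermartingales as Radon--Nikodym densities and related measure extensions}, Ann. Probab. \textbf{43} (2015), 3133--3176.

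\bibitem[RU02]{RU02} R. T. Rockafellar and S. Uryasev, \emph{Conditional value-at-risk for general loss distributions}, J. Banking Finance \textbf{26} (2002), 1443--1471.

\bibitem[\v Zit05]{Zit05} G. \v Zitkovi\'c, \emph{Utility maximization with a stochastic clock and an unbounded random endowment}, Ann. Appl. Probab. \textbf{15} (2005), 748--777.

\end{thebibliography}

\end{document}
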